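# Accelerated Proximal Algorithm for Frozen Gradients: Freezing $k$ Statistics Costs a Factor $\sqrt k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms for maximizing the area under the ROC curve (AUC) differentiate their objective in the weights while holding fixed a few statistics that depend on those weights. The resulting direction, which we call a frozen gradient, need not be the gradient of any function. Treating it as a general monotone operator gives a cost linear in the condition number $\kappa$, against $\sqrt\kappa$ for a true gradient. In this paper we determine, up to one logarithmic factor, how much acceleration survives. With $k\le\kappa$ frozen linear statistics and any strongly convex regularizer, $O(\sqrt{k\kappa}\log(\kappa/\epsilon))$ evaluations of a monotone frozen gradient suffice. Every deterministic algorithm needs $\Omega(\sqrt{k\kappa})$ evaluations, even if the field is affine and the statistics are known. We also give a variance reduced version for AUC maximization, and show that GMRES attains the upper bound on affine problems.

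## 1 Introduction

When one class is much rarer than the other, classifiers are usually compared by their AUC. This measure is an average over pairs of examples, so a single example does not directly supply a stochastic gradient. Ying et al. (2016) removed the pairs from the square surrogate by introducing three auxiliary scalars. Natole et al. (2018) replaced these scalars by linear functions of the weights, built from the class means.

Dan and Sahoo (2019) added variance reduction and obtained VRSPAM, whose complexity on $n$ examples is $O((n+\kappa^2)\log(1/\epsilon))$. They stress that the auxiliary scalars are not differentiated, and they ask whether acceleration is possible. Their proof treats the search direction as a Lipschitz operator with a monotone mean. For general operators of this kind, the best deterministic cost is linear in $\kappa$ (Tseng, 2000; Zhang et al., 2022). Variance reduction gives $\tilde O(n+\sqrt n\,\kappa)$ (Palaniappan and Bach, 2016). These bounds ignore the fact that only a few scalars were frozen.

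Faster methods are known under other assumptions. Sliding (Lan and Ouyang, 2021) needs separate oracles for a convex gradient and a monotone remainder. For nearly symmetric linear systems, Embree et al. (2012) use a given factorization of the skew part. For saddle problems with a block of dimension $k$, cutting planes around an accelerated solver cost $\tilde O(k\sqrt\kappa)$ (Xu, 2020; see also Gladin et al., 2021).

The closest work is by Fomin and Gasnikov (2026). They show that such saddle problems need only about $\sqrt{\kappa/k}$ inner steps per cut, and our method has the same balance. Their setting, however, is a convex-concave function, and a frozen gradient need not come from one. This leaves open how much it costs to freeze $k$ statistics.

In this paper we show that the cost is a factor $\sqrt k$, until the unaccelerated rate is reached at $k=\kappa$. The upper bound needs no objective values or saddle structure. The lower bound holds already for affine fields, where saddle problems are strictly easier.

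## 2 AUC formulation

Let $(x_i,y_i)$, $i\le n$, be examples with $\|x_i\|\le M$ and $y_i=\pm1$. Fix a prior $p\in(0,1)$ and class means $\mu_\pm$ of norm at most $M$. Up to a term free of $w$, example $i$ contributes

$$
F_i=\begin{cases}(1-p)\,[(w^Tx_i-a)^2-2(1+\zeta)w^Tx_i],& y_i=1,\\ p\,[(w^Tx_i-b)^2+2(1+\zeta)w^Tx_i],& y_i=-1.\end{cases}
$$

VRSPAM first differentiates in $w$ and then substitutes $a=\mu_+^Tw$, $b=\mu_-^Tw$ and $\zeta=b-a$. This gives the $4M^2$-Lipschitz maps

$$
G_i(w)=\begin{cases}2(1-p)\,x_i\,[(x_i-\mu_-)^Tw-1],& y_i=1,\\ 2p\,x_i\,[(x_i-\mu_+)^Tw+1],& y_i=-1.\end{cases}\tag{1}
$$

If $p$ and $\mu_\pm$ are exactly the sample values, the average of the $G_i$ is a convex gradient, and ordinary acceleration applies. If they are population values, or come from other data, its Jacobian is in general not symmetric.

More generally, let $B\in\mathbb R^{k\times d}$ and let $F(w,\theta)$ be differentiable in $w$. The **frozen gradient** of $F$ is

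$$G(w)=\nabla_wF(w,\theta)\big|_{\theta=Bw}.$$

The average of (1) has $k=2$. Every field $\nabla\phi+B^Tq$ with $q$ differentiable is a frozen gradient, by taking $F=\phi(w)+\langle Bw-\theta,q(w)\rangle$. So is the saddle field of $f(w_1,w_2)$ with $w_2\in\mathbb R^k$, by taking $F=f(w_1,2\theta-w_2)$.

We seek the unique $w^*$ with

$$0\in G(w^*)+\partial\Omega(w^*),\tag{2}$$

under the following assumptions:

- $\Omega$ is proper, closed and $\beta$-strongly convex. Ridge and elastic net penalties are examples.
- $G$ is monotone and $L$-Lipschitz. We write $\kappa=L/\beta$.

An algorithm knows $B,\Omega,L,\beta$, a point $w_0$ and a bound $R\ge\|w_0-w^*\|$. It learns about $F$ only by evaluating $G$. We count these evaluations and the proximal steps of $\Omega$, and treat other computations as exact.

After reparametrizing $\theta$, we may assume that $B$ has orthonormal rows. Put $Q=I-B^TB$. In Sections 3 and 4 we assume $1\le k\le\kappa$ and $0<\epsilon\le1/2$.

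## 3 Method

On each slice $\{Bw=\theta\}$, the tangential part of $G$ is a true gradient. We therefore search over guesses $z=(\theta,\nu)\in\mathbb R^{2k}$ for

$$z^*=(Bw^*,\,BG(w^*)/L).$$

This point lies in the closed ball $Z$ of radius $2R$ about $(Bw_0,BG(w_0)/L)$. A guess defines

$$\phi_z(w)=F(Qw+B^T\theta,\theta)+L\langle\nu,Bw\rangle,\qquad \nabla\phi_z(w)=QG(Qw+B^T\theta)+LB^T\nu .$$

This gradient is monotone and $L$-Lipschitz, so $\phi_z$ is convex and smooth. The mismatch between the guess and $w$ is

$$h(w,z)=\big(BG(Qw+B^T\theta)-L\nu,\ \ L(\theta-Bw)\big).$$

We maintain a convex model $\Psi_t(w,z)$ that is nonpositive at $(w^*,z^*)$, and write

$$c_t(z)=\arg\min_w\Psi_t(w,z),\qquad u_t(z)=-\min_w\Psi_t(w,z),\qquad U_t=\max_Zu_t .$$

If $z$ is the right guess, then $w^*$ lies in the ball with center $c_t(z)$ and squared radius $u_t(z)/\beta$. Each guess has its own center, but a round can work near only one point. Weighting the guesses by a high power of $u_t$ makes the centers concentrate in every direction, so one round helps a constant fraction of them.

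> **Algorithm 1.** Accelerated proximal method for frozen gradients
>
> **Initialize** $\lambda=k\beta$, $N=360k$, and $\Psi_0(w,z)=\beta\|w-w_0\|^2-\beta R^2$.
>
> **For** $t=1,2,\dots$, as long as $U_{t-1}>0$:
>
> 1. Let $\pi$ be the probability density on $Z$ proportional to $(u_{t-1})_+^N$. Set $z_t=\mathbb E_\pi z$ and $\bar c_t=\mathbb E_\pi c_{t-1}(z)$.
> 2. Find $w_t$ and $g_t\in\nabla\phi_{z_t}(w_t)+\partial\Omega(w_t)$ with
> $$\langle g_t,\bar c_t-w_t\rangle\ge\|g_t\|^2/(2\lambda).\tag{3}$$
> 3. Set $h_t=h(w_t,z_t)$ and $\Psi_t=\max\{\Psi_{t-1},\psi_t\}$, where
> $$\psi_t(w,z)=\beta\|w-w_t\|^2+\langle g_t,w-w_t\rangle+\langle h_t,z-z_t\rangle .$$
> 4. Let $(\hat w_t,\hat z_t)$ minimize $\Psi_t$ over $\mathbb R^d\times Z$. The current output is $\hat w_t$.

Step 2 is a short accelerated solve, described in Section 4.3. Condition (3) is a relative error test in the style of Solodov and Svaiter (1999). The model follows the gap function of Nesterov and Scrimali (2011). Shrinking a ball by averaging quadratics is the idea of geometric descent (Bubeck et al., 2015; Drusvyatskiy et al., 2018), and Step 1 is a weighted form of the classical center of gravity method.

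## 4 Convergence Analysis

We begin with two known facts about integrals. We then show that the model is valid and state the main theorem.

**Lemma 1.**

(i) (Prékopa–Leindler.) If nonnegative integrable functions satisfy $\varphi(\frac{z+z'}2)^2\ge\varphi_0(z)\varphi_1(z')$ for all $z,z'$, then $(\int\varphi)^2\ge\int\varphi_0\int\varphi_1$.

(ii) (Grünbaum's inequality; see Lovász and Vempala, 2007.) Under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$.

**Lemma 2.** If $g\in\nabla\phi_z(w)+\partial\Omega(w)$ and $h=h(w,z)$, then

$$\langle g,w-w^*\rangle+\langle h,z-z^*\rangle\ge\beta\|w-w^*\|^2,\qquad \|h\|\le2L(\|w-w^*\|+\|z-z^*\|).$$

*Proof.* Let $\omega=g-\nabla\phi_z(w)\in\partial\Omega(w)$ and $\omega^*=-G(w^*)\in\partial\Omega(w^*)$. Write $\Delta$ for the difference from the starred value, with $\Delta G=G(Qw+B^T\theta)-G(w^*)$. Then

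$$g=Q\Delta G+LB^T\Delta\nu+\Delta\omega,\qquad h=(B\Delta G,0)+L(-\Delta\nu,\Delta\theta)-L(0,B\Delta w).$$

The terms containing $\Delta\nu$ cancel in the sum of inner products, leaving

$$\langle\Delta G,\,Q\Delta w+B^T\Delta\theta\rangle+\langle\Delta\omega,\Delta w\rangle .$$

The first term is nonnegative by monotonicity, and the second is at least $\beta\|\Delta w\|^2$. The three parts of $h$ have norms at most $L(\|\Delta w\|+\|\Delta z\|)$, $L\|\Delta z\|$ and $L\|\Delta w\|$. ∎

**Lemma 3.** For every $t\geq1$ we have $\beta\|\hat w_t-w^*\|^2\le U_t\le\beta R^2$. For every $t\geq0$ the function $u_t$ is $32\kappa^2\beta R$-Lipschitz, and

$$u_t\Big(\frac{z+z'}2\Big)\ge\frac{u_t(z)+u_t(z')}2+\frac\beta4\|c_t(z)-c_t(z')\|^2.\tag{4}$$

In particular, $u_t$ is concave and $c_t$ is continuous.

*Proof.* The function $\Psi_t-\beta\|w\|^2$ is a maximum of affine functions of $(w,z)$. This gives (4). Together with Lemma 2, it also gives

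$$0\ge\Psi_t(w^*,z^*)\ge-U_t+\beta\|w^*-\hat w_t\|^2 .$$

Since $\Psi_t\ge\Psi_0$, we have $U_t\le\beta R^2$, and $\|c_t(z)-w_0\|\le R$ wherever $u_t(z)>0$. Hence in every round $\|\bar c_t-w^*\|\le2R$ and $\|z_t-z^*\|\le4R$. By (3),

$$\langle g_t,w_t-w^*\rangle\le2R\|g_t\|-\|g_t\|^2/(2\lambda)\le2\lambda R^2\le2LR^2 .$$

For $D=\|w_t-w^*\|$, Lemma 2 now gives $\beta D^2\le LR(8D+34R)$, so $D\le12\kappa R$. Thus $\|h_t\|\le32\kappa LR=32\kappa^2\beta R$ in every round, which is the Lipschitz bound. ∎

If the algorithm stops with $U_t=0$, then $\hat w_t=w^*$. In general the following rate holds.

**Theorem 1.** Algorithm 1 satisfies

$$\|\hat w_t-w^*\|^2\le3\kappa R^2\exp\Big(-\frac t{1500k}\Big).$$

It reaches $\|\hat w_t-w^*\|\le\epsilon R$ with $O\big(\sqrt{k\kappa}\,\log(\kappa/\epsilon)\big)$ evaluations of $G$ and proximal steps.

### 4.1 Bounding the variance

Fix a round $t$ and abbreviate $u=u_{t-1}$, $c=c_{t-1}$ and $U=U_{t-1}>0$. Let $Z_+=\{z\in Z:u(z)>0\}$. The next lemma shows that, in any one direction, the spread of the centers is smaller than the largest radius by a factor of order $\sqrt N$.

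**Lemma 4.** For every unit vector $v$, we have $\operatorname{Var}_\pi\langle v,c(z)\rangle\le9U/(\beta N)$.

*Proof.* We adapt the concentration argument of Maurey (1991). Let $Y(z)=\langle v,c(z)\rangle$ have median $Y_0$. For $s>0$ put

$$A=Z_+\cap\{Y\le Y_0\},\qquad A'=Z_+\cap\{Y\ge Y_0+s\}.$$

For $z\in A$ and $z'\in A'$, inequality (4) gives

$$u\Big(\frac{z+z'}2\Big)\ge\sqrt{u(z)u(z')}\,\Big(1+\frac{\beta s^2}{4U}\Big).$$

Apply Lemma 1(i) to $\varphi_0=u^N1_A$ and $\varphi_1=u^N1_{A'}$. It yields

$$\pi(A)\pi(A')\le\Big(1+\frac{\beta s^2}{4U}\Big)^{-2N}.$$

Here $\pi(A)\ge1/2$, and the lower tail is treated in the same way. Therefore

$$\operatorname{Var}Y\le\mathbb E(Y-Y_0)^2\le\int_0^\infty4\Big(1+\frac{\beta x}{4U}\Big)^{-2N}dx=\frac{16U}{\beta(2N-1)}\le\frac{9U}{\beta N}.\qquad∎$$

**Lemma 5.** We have $\pi(u<U/2)\le0.01$.

*Proof.* Shrink $Z_+$ by a factor $1/4$ about a maximizer of $u$ on $Z$. By concavity, $u\ge3U/4$ on this copy, whose volume is $16^{-k}\operatorname{vol}Z_+$. Hence $\pi(u<U/2)\le16^k(2/3)^N\le0.01$. ∎

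### 4.2 Proof of Theorem 1

We show that $\Phi_t=\int_Z(u_t)_+^N\,dz$ decreases geometrically. Put

$$X(z)=\langle g_t,c(z)-\bar c_t\rangle+\langle h_t,z-z_t\rangle .$$

Strong convexity and (3) give

$$\Psi_{t-1}(w,z)\ge-u(z)+\beta\|w-c(z)\|^2,\qquad \psi_t(w,z)\ge\langle g_t,w-c(z)\rangle+X(z)+\frac{\|g_t\|^2}{2\lambda}.$$

Let $\alpha=1/(k+1)$, so that $\alpha/(1-\alpha)=\beta/\lambda$. Use $\Psi_t\ge(1-\alpha)\Psi_{t-1}+\alpha\psi_t$ and minimize over $w$ to obtain

$$u_t(z)\le(1-\alpha)u(z)-\alpha\Big(X(z)+\frac{\|g_t\|^2}{4\lambda}\Big).\tag{5}$$

Consider the three events

$$\langle h_t,z-z_t\rangle\ge0,\qquad \langle g_t,c(z)-\bar c_t\rangle\ge-\tfrac12\|g_t\|\sqrt{U/\lambda},\qquad u(z)\ge U/2 .$$

The density $\pi$ is log-concave, so the first has probability at least $1/e$. By Lemma 4 and Chebyshev's inequality, the second fails with probability at most $36k/N=0.1$. By Lemma 5, the third fails with probability at most $0.01$. All three therefore hold with probability at least $1/4$.

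When they hold,

$$X(z)+\frac{\|g_t\|^2}{4\lambda}\ge-\frac U4\ge-\frac{u(z)}2,$$

and (5) gives $u_t(z)\le(1-\alpha/2)u(z)$. Elsewhere $u_t\le u$. Since $(1-\alpha/2)^N\le e^{-90}$,

$$\Phi_t\le(3/4+e^{-90})\,\Phi_{t-1}\le e^{-1/4}\,\Phi_{t-1}.$$

Now let $\varrho=U_t/(\beta R^2)\le1$. Shrink $Z$ by the factor $\varrho/(256\kappa^2)$ about $\hat z_t$. The Lipschitz bound of Lemma 3 shows that $u_t\ge U_t/2$ on this copy. As $\Phi_0=(\beta R^2)^N\operatorname{vol}Z$, we get

$$\Big(\frac\varrho2\Big)^{360k}\Big(\frac\varrho{256\kappa^2}\Big)^{2k}\le\frac{\Phi_t}{\Phi_0}\le e^{-t/4}.$$

Thus $\varrho\le3\kappa e^{-t/(1500k)}$, and Lemma 3 gives the stated rate. It remains to count evaluations.

### 4.3 Complexity analysis

The rate above requires $O(k\log(\kappa/\epsilon))$ rounds. We implement Step 2 with the following published solvers.

**Lemma 6.** Let $\Gamma=\phi+\Omega'$ have minimizer $w^\circ$. Suppose $\phi$ is convex with $L$-Lipschitz gradient, and $\Omega'$ is proper, closed and $\lambda$-strongly convex.

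(i) (Lee et al., 2021; FISTA followed by FISTA-G.) From any point $c$, $O(K)$ gradients and proximal steps produce $w$ and $e\in\partial\Gamma(w)$ with $\|e\|\le L\|c-w^\circ\|/K^2$.

(ii) (Allen-Zhu, 2018; Katyusha.) Suppose $\phi$ is an average of $n$ convex functions with $L$-Lipschitz gradients. For $\delta\le1/2$, the expected gap $\Gamma-\Gamma(w^\circ)$ can be reduced to $\delta$ times its initial value with $O((n+\sqrt{nL/\lambda})\log(1/\delta))$ component gradients and proximal steps.

Take $\phi=\phi_{z_t}$ and $\Omega'=\Omega+\frac\lambda2\|\cdot-\bar c_t\|^2$. Suppose $e\in\partial\Gamma(w)$ satisfies

$$\|e\|\le\tfrac\lambda2\|\bar c_t-w^\circ\|.\tag{6}$$

Strong convexity gives $\|w-w^\circ\|\le\frac12\|\bar c_t-w^\circ\|$, and hence $\|e\|\le\lambda\|w-\bar c_t\|$. Squaring this inequality gives (3) for $w_t=w$ and $g_t=e-\lambda(w-\bar c_t)$.

By Lemma 6(i), reaching (6) costs $O(\sqrt{L/\lambda})=O(\sqrt{\kappa/k})$. Multiplying by the number of rounds completes the proof of Theorem 1. ∎

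**Corollary 1.** Suppose in addition that $F=\frac1n\sum_iF_i$, where each $F_i$ is convex in $w$ and has an $L$-Lipschitz frozen gradient $G_i$. Then Algorithm 1 reaches accuracy $\epsilon R$ with an expected number

$$O\big((kn+\sqrt{kn\kappa})\,\log(2\kappa)\,\log(\kappa/\epsilon)\big)$$

of component evaluations and proximal steps.

*Proof.* A proximal gradient step $x\mapsto x^+$ of size $1/L$ costs $O(n)$. It satisfies the standard bounds

$$\Gamma(x^+)-\Gamma(w^\circ)\le\tfrac L2\|x-w^\circ\|^2,\qquad \tfrac L2\|x-x^+\|^2\le\Gamma(x)-\Gamma(w^\circ).$$

It also supplies $e=L(x-x^+)+\nabla\phi(x^+)-\nabla\phi(x)\in\partial\Gamma(x^+)$, of norm at most $2L\|x-x^+\|$.

Take one such step from $\bar c_t$, run Katyusha with $\delta=\lambda^2/(32L^2)$, and take another step. Then $\mathbb E\|e\|^2\le\lambda^2\|\bar c_t-w^\circ\|^2/8$, so (6) holds with probability at least $1/2$. Repeat until the checkable condition (3) holds. A round then costs $O((n+\sqrt{n\kappa/k})\log(2\kappa))$ in expectation. ∎

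For the AUC maps (1), we have $k=2$ and $\kappa=4M^2/\beta$. The corollary gives $\tilde O(n+\sqrt{n\kappa})$ for any prior and class means that keep the average monotone. The VRSPAM bound is $\tilde O(n+\kappa^2)$.

Step 1 uses no evaluations of $G$, but it requires integration in $2k$ dimensions. For affine $G$ with a ridge penalty, (2) is a linear system and this work can be avoided.

**Theorem 2.** Let $A$ be a real square matrix with $\|A\|\le1$, $\langle x,Ax\rangle\ge\sigma\|x\|^2$ for all $x$, and $\operatorname{rank}(A-A^T)\le2k$, where $1\le k\le1/\sigma$. After $t$ steps, the relative residual of GMRES is at most

$$10\,\sigma^{-2}\exp\big(-\tfrac t5\sqrt{\sigma/k}\big).$$

If $G$ has constant Jacobian $J$, then $QJQ$ is symmetric, so $\operatorname{rank}(J-J^T)\le2k$. The theorem applies to $A=(J+\beta I)/(L+\beta)$ with $\sigma=1/(\kappa+1)$. It gives the complexity of Theorem 1 without knowledge of $B$.

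*Proof.* If the Arnoldi process breaks down, the solution is exact. Otherwise, let $A_t$ be its $t\times t$ Hessenberg matrix and let $\Pi>0$ be the product of its subdiagonal entries. The symmetric part $H$ of $A_t$ has spectrum in $[\sigma,1]$. The skew part $K$ has rank at most $2k$ and norm at most $1$.

For every complex $s$, the $(t,1)$ entry of $\operatorname{adj}(sI+A_t)$ has modulus $\Pi$. The Galerkin iterate therefore has relative residual at most $\Pi/\det A_t$, and GMRES does at least as well.

On $\operatorname{Re}s>-\sigma/2$ we have $\|(sI+A_t)^{-1}\|\le2/\sigma$. Hence

$$\Lambda(s)=\log\frac{2\,|\det(sI+A_t)|}{\sigma\Pi}$$

is nonnegative and harmonic there. With $x=k\sigma\le1$, Harnack's inequality gives $\Lambda(0)\ge\Lambda(x)/(2k+1)$.

Let $\mathcal G$ be the Green function of $\mathbb C\setminus[-1,0]$ with pole at infinity, so that $\mathcal G(s)=2\operatorname{arsinh}\sqrt s$ for $s>0$. Its level ellipse through $x/4$ is at distance $x/4$ from $[-1,0]$. On this ellipse write

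$$sI+A_t=(sI+H)\,\big(I+(sI+H)^{-1}K\big).$$

At most $2k$ singular values of the last factor exceed $1$, and none exceeds $5/x$. Also $\|(sI+H)^{-1}\|\le4/x$. Taking norms of adjugates gives

$$\Pi\le|\det(sI+H)|\,(5/\sigma)^{2k+1}.$$

The function $\log|\det(sI+H)|-t\mathcal G(s)$ is harmonic outside the ellipse, including at infinity. Apply the minimum principle at $x$. Then use $\mathcal G(x)-\mathcal G(x/4)\ge\sqrt{x/2}$ and $\det(xI+A_t)\ge\det(xI+H)$, which holds because $K$ is skew. The result is

$$\Lambda(x)\ge t\sqrt{k\sigma/2}-(2k+1)\log(5/\sigma).$$

Thus $\Lambda(0)\ge\frac t5\sqrt{\sigma/k}-\log(5/\sigma)$. The relative residual is at most $(2/\sigma)e^{-\Lambda(0)}$, which proves the claim. ∎

## 5 Lower Bound

Here we show that the factor $\sqrt k$ is necessary.

**Theorem 3.** Let $k\ge1$, $\kappa\ge288$ and $d\ge k+\kappa$. Put $B=(I_k\ \ 0)$, $L=6$, $\beta=6/\kappa$, $\Omega=\frac\beta2\|\cdot\|^2$ and $w_0=0$. There is $R>0$ with the following property. For every deterministic algorithm making at most $\min\{\sqrt{k\kappa},\kappa\}/1000$ evaluations, there is an affine, monotone, $L$-Lipschitz frozen gradient with $\|w^*\|\le R$ on which the output satisfies $\|\hat w-w^*\|>R/3$.

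Affine saddle fields with a ridge penalty are easier. For them, $k+1$ evaluations reveal every term involving the small block. What remains is a composite convex minimization, so $O(k+\sqrt\kappa\log(\kappa/\epsilon))$ evaluations suffice.

We use a resisting oracle in the manner of Nemirovsky (1992). A signal must cross $m$ chains of length $\ell$ in order, and chain $j$ is driven through a direction $v_j$ in the space of statistics. Because this space is known, the algorithm might start all chains at once. To prevent this, we insert coordinates that absorb each premature attempt.

Set

$$m=\min\Big\{\Big\lceil\frac k3\Big\rceil,\Big\lfloor\frac\kappa{288}\Big\rfloor\Big\},\quad \ell=\Big\lfloor\sqrt{\frac\kappa{288m}}\Big\rfloor,\quad T=m\ell,\quad\gamma=\frac1{2\ell},\quad\tau=\sqrt{\frac\beta\gamma},\quad R=\frac1{\sqrt2\,\tau}.$$

Then $m\ell^2\beta\le1/48$. Since $m\ge\min\{k,\kappa\}/576$, we also have $T\ge\min\{\sqrt{k\kappa},\kappa\}/1000$. Divide $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_m$ of length $\ell$.

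Let $\xi_1,\dots,\xi_T,\eta_1,\dots,\eta_T,\rho$ be the coordinates of $w$ along $2T+1$ orthonormal directions in $\ker B$. We will choose orthonormal $v_1,\dots,v_m\in\mathbb R^k$ and vectors $f_1,\dots,f_T\in\mathbb R^k$ such that:

- **(a)** Each $f_t$ is zero or a unit vector, and $f_t\perp v_1,\dots,v_j$ for $t\in I_j$.
- **(b)** The vectors $a_j=(\langle v_j,f_t\rangle)_{t\le T}$ are pairwise orthogonal, and $\|a_j\|^2\le\ell$.

Starting from $s_0=Bw$, define the following linear functions of $w$:

$$\delta_t=\xi_t-\langle f_t,s_{t-1}\rangle,\qquad s_t=s_{t-1}+\delta_tf_t,\qquad \delta'_t=\begin{cases}\eta_t-\langle v_j,s_{t-1}\rangle,&t=\min I_j,\\ \eta_t-\eta_{t-1},&\text{otherwise.}\end{cases}$$

Put $S=\sum_t(\delta_t^2+\delta_t'^2)$, $r_j=\eta_{j\ell}$ for $j\geq1$, and $r_0=1$. The hard field is

$$G(w)=\nabla\Big[\frac S2+\frac\gamma2(r_m-\tau\rho)^2\Big]+\gamma\sum_{j=1}^m(r_j-r_{j-1})B^Tv_j.\tag{7}$$

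It has the form $\nabla\phi+B^Tq$, so it is a frozen gradient.

**Lemma 7.** Under (a) and (b), the field (7) is monotone and $6$-Lipschitz. Moreover $\|w^*\|\le R$ and $\rho(w^*)>R/3$.

*Proof.* **Lipschitz bound.** For a unit $f_t$, the recursion replaces the $f_t$-component of $s_{t-1}$ by $\xi_t$. For $f_t=0$ it does nothing. Summing over $t$ gives

$$\|s_T\|^2+\sum_t\langle f_t,s_{t-1}\rangle^2\le\|Bw\|^2+\|\xi\|^2 .$$

By (a), $\langle v_j,s_{(j-1)\ell}\rangle=\langle v_j,s_T\rangle$. Hence the terms subtracted in $(\delta,\delta')$ form a vector of norm at most $\|w\|$, and $S\le4\|w\|^2$. The three parts of (7) have Lipschitz constants at most $4$, $\gamma+\beta\le1$ and $2\gamma\le1$.

**Monotonicity.** Telescoping gives

$$e_j:=r_j-\langle v_j,Bw\rangle=\langle a_j,\delta\rangle+\sum_{t\in I_j}\delta'_t .$$

By (b), the coefficient vectors $(a_j,1_{I_j})$ are orthogonal, with squared norms at most $2\ell$. So $\sum_je_j^2\le2\ell S$. Completing a square shows that

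$$(r_j-e_j)(r_j-r_{j-1})\ge\tfrac12(r_j^2-r_{j-1}^2-e_j^2).$$

Therefore

$$\langle w,G(w)\rangle\ge S+\gamma\sum_j(r_j-e_j)(r_j-r_{j-1})\ge\frac S2-\frac\gamma2r_0^2 .$$

Replacing $r_0$ by $0$ gives the linear part of $G$, so $G$ is monotone. With $r_0=1$ and $G(w^*)=-\beta w^*$, the same inequality gives $\|w^*\|^2\le\gamma/(2\beta)=R^2$.

**The last coordinate.** The $\rho$-component of $G(w^*)+\beta w^*=0$ reads $\tau\rho=r_m/2$. Define $w^\sharp$ by $Bw^\sharp=\sum_jv_j$, $\xi=\sum_ja_j$ and $\eta=(1,\dots,1)$, with all other components zero. Every $\delta_t$ and $\delta'_t$ vanishes at $w^\sharp$, and $\|w^\sharp\|^2\le m+2T\le3T$. Hence, with $r_m$ and $\rho$ evaluated at $w^*$,

$$\gamma(r_m-\tau\rho)+\gamma(r_m-1)=\langle w^\sharp,G(w^*)\rangle\ge-\beta R\sqrt{3T}=-\gamma\sqrt{3m\ell^2\beta}\ge-\frac\gamma4 .$$

So $r_m\ge1/2$, and $\rho\ge1/(4\tau)>R/3$. ∎

*Proof of Theorem 3.* We may assume that the algorithm makes exactly $T$ queries $w^{(1)},\dots,w^{(T)}$. We fix the field as they arrive.

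At the start of block $j$, let $C=\sum_{t\le(j-1)\ell}f_tf_t^T$, whose trace is at most $m\ell$. The subspace orthogonal to all $v_i$ and $Cv_i$ with $i<j$ has dimension at least $k-2(m-1)\ge m$. It therefore contains a unit vector $v_j$ with $v_j^TCv_j\le\ell$.

On receiving $w^{(t)}$ with $t\in I_j$, choose the directions of $\xi_t$ and $\eta_t$ orthogonal to all earlier directions and to $w^{(1)},\dots,w^{(t)}$. Let $f_t$ be the normalized projection of $s_{t-1}(w^{(t)})$ onto $\{v_1,\dots,v_j\}^\perp$, or zero if that projection vanishes.

This ensures (a). It also ensures (b), because $\langle a_i,a_j\rangle=v_j^TCv_i$ for $i\le j$, with $C$ taken at the start of block $j$. Once the output $\hat w$ is known, choose the direction of $\rho$ orthogonal to it, to all queries and to all earlier directions. There is enough room, since $d-k\ge3T+2$.

We must check that the answer to query $t\in I_j$ does not depend on later choices. At $w^{(t)}$ we have $\rho=0$ and $\xi_i=\eta_i=0$ for all $i\ge t$. The choice of $f_t$ gives $s_t\in\operatorname{span}(v_1,\dots,v_j)$. All later vectors $f_i$ and $v_i$ are orthogonal to this span. By induction, $\delta_i=\delta'_i=0$ and $s_i=s_t$ for all $i>t$. Also $r_j=\dots=r_m=0$. Thus

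$$G(w^{(t)})=\sum_{i\le t}(\delta_i\nabla\delta_i+\delta'_i\nabla\delta'_i)+\gamma\sum_{i\le j}(r_i-r_{i-1})B^Tv_i ,$$

which involves only choices already made. All answers therefore agree with the final field. Since $\rho(\hat w)=0$, Lemma 7 gives $\|\hat w-w^*\|>R/3$. ∎

## 6 Conclusion

We studied the direction obtained by differentiating with $k$ linear statistics held fixed, as VRSPAM does. Theorems 1 and 3, together with Tseng's method when $k>\kappa$, show that the deterministic complexity of (2) in high dimension is $\min\{\sqrt{k\kappa},\kappa\}$ up to a factor $O(\log(\kappa/\epsilon))$. The two statistics used in AUC maximization therefore cost only logarithmic factors over an accelerated gradient method, while $\kappa$ statistics remove acceleration entirely.

Three questions remain open: closing the logarithmic gap, extending the lower bound to randomized algorithms, and treating statistics that depend nonlinearly on the weights, as in deep AUC maximization.
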